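# Learning a 1-layer conditional generative model by counting its outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-layer conditional generative model maps an input $x\in\mathbb R^k$ to $y=\max(W^*x+\eta,0)\in\mathbb R^d$, where $\eta$ is Gaussian with unknown covariance. Jalal, Kang, Uppal, Ramchandran and Price showed that maximum likelihood learns this model to total variation $\varepsilon$ from $\widetilde O((kd+d^2)/\varepsilon^2)$ samples, whatever the distribution of $x$.

We give a short proof of their theorem. Once the random seeds are fixed and the outputs are rounded, the model can produce only a few data sets as its parameters vary, and this count controls the likelihood. The proof needs no net of log-likelihoods and no estimate of a Gaussian orthant probability. It also covers approximate maximizers and makes the dependence on the failure probability additive.

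## 1 Introduction

A feed-forward generator is easy to run, but its likelihood can be hard to analyze. This is already true of a single noisy ReLU layer,

$$y=\phi(W^*x+\eta),\qquad x\sim\mathcal D_x,\qquad \eta\sim\mathcal N(0,\Sigma^*). \tag{1}$$

Here $\phi(z)=\max(z,0)$ acts on each coordinate, $\eta$ is independent of $x$, and $W^*\in\mathbb R^{d\times k}$ and $\Sigma^*\in\mathbb R^{d\times d}$ are unknown. The likelihood of a sample integrates a correlated Gaussian over an orthant, and its logarithm is unbounded.

**The theorem.** Jalal et al. [1] proved that the maximum likelihood estimator (MLE) nevertheless learns the law of $(x,y)$ in total variation (TV). We reprove this result, their Theorem 4.5.

**Theorem 1.1** (Informal version of Theorem 4.2). *Let $\kappa$ be a known bound on the condition number of $\Sigma^*$. For every $\mathcal D_x$ and $W^*$, the MLE reaches TV error $\varepsilon$ after $O\big(\frac{kd+d^2}{\varepsilon^2}\log\frac{\kappa kd}{\varepsilon}\big)$ samples.*

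### 1.1 Proof Approach

**Discrete case.** If the outputs are discrete, the likelihood of a parameter is the probability that fresh seeds reproduce the data. A sum of maximized likelihoods over data sets is therefore at most the expected number of those data sets that the model can reach from one draw of the seeds. By uniform convergence, the parameters far from the truth almost never reach a data set that looks typical. So on typical data, no such parameter is likely to compete with the truth.

**ReLU case.** Write the model as $\phi(Wx+\Sigma^{1/2}g)$ with a standard Gaussian seed $g$. Its pre-activation is linear in $(W,\Sigma^{1/2})$, so a single hyperplane arrangement counts the rounded outputs. It remains to check that rounding keeps the MLE competitive and nearly preserves TV distances. Both checks use the same inequality: a slightly widened Gaussian nearly dominates every small shift of the original. Rounding occurs only in the analysis, and the estimator is unchanged.

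## 2 Contributions

1. We bound the TV error of maximum likelihood for any discrete generator, using only the number of output patterns it has at fixed seeds (Lemma 4.1).

2. We deduce the main theorem of [1] through four elementary lemmas. The only results we quote are the Vapnik–Chervonenkis inequality and the cell count of a hyperplane arrangement.

3. The same argument applies to approximate maximizers, and it replaces the term $(kd+d^2)\log\frac1\delta$ in the sample bound by $\log\frac1\delta$.

## 3 Related Work

Wu, Dimakis and Sanghavi [2] gave an efficient estimator for (1) when $x$ is constant and the bias is nonnegative. The general theorem is due to [1], and we know of no other proof of it. Using hyperplane arrangements to avoid assumptions on $x$ is also part of that proof. General guarantees for conditional density estimation either assume a bracketing entropy bound [3] or analyze estimators other than the MLE [4, 5].

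**Likelihoods and counting.** The sum of maximized likelihoods over all data sets is the Shtarkov sum [6]. The work closest to our method is that of Chardon, Pathak and Zhivotovskiy [7]. They bound this sum by an arrangement count for logistic regression with an arbitrary design, and so control the likelihood ratio statistic. Inequality (6) below uses the same idea. We restrict the sum to typical data and distant parameters, which turns it into a TV guarantee.

Our other tools are classical. The packing argument is Dudley's [8], and testing distributions on sets that witness their TV distance follows Yatracos [9]. Widening a Gaussian to dominate its neighbors is the usual way to build Gaussian brackets, as in [10].

## 4 Main Results

We first treat discrete generators and then reduce the ReLU model to them. The lemmas are proved in Appendices A and B.

### 4.1 Discrete Generators

Let the input $x$ and the seed $g$ be independent. Let $\{G_\theta(x,g)\}$ be a countable family of measurable maps into a countable set. We observe $x_i$ and $a_i=G_{\theta^*}(x_i,g_i)$ for $n$ independent copies $(x_i,g_i)$ of $(x,g)$. Let $\nu_\theta$ be the law of $(x,G_\theta(x,g))$, and put

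$$\bar\Delta(\theta)=d_{TV}(\nu_\theta,\nu_{\theta^*}),\qquad \bar L(\theta)=\prod_{i=1}^n\Pr_g[G_\theta(x_i,g)=a_i].$$

Let $\Pi$ be the largest number of distinct tuples $(G_\theta(x_i,g_i))_{i\le n}$ obtained by varying $\theta$, over all choices of the $n$ points $(x_i,g_i)$.

**Lemma 4.1** (Counting). *For all $\alpha>0$ and $\lambda\ge1$,*

$$\Pr\Big[\exists\,\theta:\ \bar\Delta(\theta)>3\alpha\ \text{ and }\ \bar L(\theta)>\bar L(\theta^*)/\lambda\Big]\le16\lambda\Pi^3e^{-n\alpha^2/32}.$$

### 4.2 ReLU Case

Let $\Theta$ be the set of pairs $\theta=(W,\Sigma)$ with $W\in\mathbb R^{d\times k}$ and $\Sigma$ positive definite of condition number at most $\kappa$. Write $q_\theta(\cdot\mid x)$ for the density of $\mathcal N(Wx,\Sigma)$. The likelihood is

$$L(\theta)=\prod_{i=1}^n\int_{\{z:\,\phi(z)=y_i\}}q_\theta(z\mid x_i), \tag{2}$$

where the $i$-th integral runs over the coordinates in which $y_i$ vanishes. If there are none, it is evaluation at $y_i$. Let $\Delta(\theta)$ be the TV distance between the laws of $(x,y)$ under $\theta$ and under $\theta^*=(W^*,\Sigma^*)$. Equivalently, $\Delta(\theta)$ is the average over $x\sim\mathcal D_x$ of the conditional TV distance.

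Call $\widehat\theta\in\Theta$ an *approximate MLE* if $L(\theta)\le2L(\widehat\theta)$ for all $\theta\in\Theta$. Every MLE is one.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,\frac12]$, let $\mathcal D_x$ be any distribution on $\mathbb R^k$, and let $\theta^*\in\Theta$. Draw*

$$n\ge\frac C{\varepsilon^2}\Big((kd+d^2)\log\frac{\kappa kd}{\varepsilon}+\log\frac1\delta\Big) \tag{3}$$

*independent samples from* (1). *Then, with probability at least $1-\delta$, every approximate MLE satisfies $\Delta(\widehat\theta)\le\varepsilon$.*

The sample size $C\frac{kd+d^2}{\varepsilon^2}\log\frac{\kappa kd}{\varepsilon\delta}$ of [1, Theorem 4.5] satisfies (3).

**Notation.** Let $\sigma_\theta^2$ be the least eigenvalue of $\Sigma$. Rescaling $y$ preserves $\Theta$, likelihood ratios and TV distances, so we assume $\sigma_{\theta^*}=1$. By (3) we may also assume $n\ge6$. Put

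$$D=kd+d^2,\qquad N=nd,\qquad \tau=\frac1{\kappa N^3},\qquad \theta^+=\big(W,(1+\tfrac1N)\Sigma\big)\in\Theta.$$

**Lemma 4.3** (Shift). *If $\|u\|_\infty\le\sigma_\theta/N$, then $q_{\theta^+}(z+u\mid x)\ge e^{-1/n}q_\theta(z\mid x)$ for all $z$ and $x$. In particular, $\Delta(\theta)\le\Delta(\theta^+)+1/n$.*

**Rounding.** Let $[y]$ be the vector $y$ with each coordinate rounded up to a multiple of $\tau$. For $y\ge0$, this preserves the set of zero coordinates. Take $g\sim\mathcal N(0,I_d)$ and $y=\phi(Wx+\Sigma^{1/2}g)$, and define

$$G_\theta(x,g)=\begin{cases}[y]&\text{if }\|[y]-\phi(W^*x)\|_\infty\le2\kappa N,\\ \perp&\text{otherwise.}\end{cases}$$

From now on $\bar\Delta$, $\bar L$ and $\Pi$ refer to this generator, and the seeds of the data are $g_i=(\Sigma^*)^{-1/2}\eta_i$. Under $\theta^*$, the output $\perp$ requires $\|\eta\|_\infty>\kappa N$. Each $\eta_j$ has variance at most $\kappa$, so for every $x$,

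$$\Pr_g[G_{\theta^*}(x,g)=\perp]\le2de^{-N^2/2}\le e^{-n}/n. \tag{4}$$

**Lemma 4.4** (Few outputs). *$\Pi\le(\kappa N)^{6D}$.*

**Lemma 4.5** (Likelihood after rounding). *With probability at least $1-\delta/3-e^{-n}$, every approximate MLE satisfies $\bar L(\widehat\theta^+)>\frac{\delta}{45}\bar L(\theta^*)$.*

**Lemma 4.6** (Distance after rounding). *Every $\theta\in\Theta$ satisfies $\Delta(\theta)\le\bar\Delta(\theta)+5/n$.*

*Proof of Theorem 4.2.* Apply Lemma 4.1 with $\alpha=\varepsilon/4$ and $\lambda=45/\delta$ to a countable dense subset of $\Theta$ containing $\theta^*$. Its conclusion extends to all of $\Theta$, because $\bar\Delta$ and $\bar L$ are continuous in $\theta$ and both inequalities in the event are strict. By Lemmas 4.4 and 4.5, every approximate MLE has $\bar\Delta(\widehat\theta^+)\le3\varepsilon/4$, except with probability at most

$$\frac\delta3+e^{-n}+\frac{720}{\delta}(\kappa nd)^{18D}e^{-n\varepsilon^2/512}.$$

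This is at most $\delta$ once $n\varepsilon^2\ge C'\big(D\log(\kappa nd)+\log\frac1\delta\big)$ for a suitable absolute constant $C'$. That condition follows from (3) for large $C$, by the inequality $\log n\le n/b+\log b$ with $b=2C'D/\varepsilon^2$. Lemmas 4.3 and 4.6 now give

$$\Delta(\widehat\theta)\le\bar\Delta(\widehat\theta^+)+6/n\le\varepsilon.\qquad\square$$

**Comparison to [1].** The original proof uses seventeen lemmas and claims. It establishes a Bernstein bound for log-likelihood ratios and confines the eigenvalues of the fitted covariance. It then builds nets over $\Sigma$ and $W$ on which logarithms of orthant integrals vary slowly. A second pair of nets passes from the observed inputs to $\mathcal D_x$. Here Lemma 4.1 gives the population bound directly, and one arrangement handles $W$ and $\Sigma$ together, at every scale.

The original proof also separates out data with very few positive entries (its Assumption C.3). For such data it bounds the error of the all-zeros output. Lemma 4.5 treats the MLE itself, however many entries are positive.

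## 5 Limitations

Like [1], we need a bound on the condition number, and we give no guarantee on the time needed to maximize $L$.

An exact MLE need not exist. An approximate one exists whenever $L$ is bounded, but $L$ can be unbounded when some $W$ fits the data exactly. Both Theorem 4.2 and the original statement then have no estimator to describe. A variance floor avoids this. For any $s\in(0,\sigma_{\theta^*}]$, however small, $L$ is bounded on $\{\theta\in\Theta:\sigma_\theta\ge s\}$. Theorem 4.2 holds unchanged for approximate maximizers over this set, since the two competitors in the proof of Lemma 4.5 belong to it.

## 6 Conclusions

The distribution-free guarantee for a noisy ReLU layer follows from counting its rounded outputs at fixed seeds. The optimality of the MLE enters through just two comparisons: doubling its covariance, and moving its mean toward the truth with a rescaled true covariance. Lemma 4.1 uses nothing about Gaussians or ReLUs, so it also applies to other discrete generators whose likelihoods are hard to analyze.

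## A Proof of the Discrete Case

We use the Vapnik–Chervonenkis inequality in the following form [11, Theorem 12.5]. Suppose a countable class of measurable sets cuts at most $S$ distinct subsets out of any $n$ points. Then, for $n$ i.i.d. points, the probability that the empirical frequency of some set differs from its probability by more than $\alpha$ is at most $8Se^{-n\alpha^2/32}$.

*Proof of Lemma 4.1.* Call $\theta$ *bad* if $\bar\Delta(\theta)>3\alpha$. We may assume that a bad parameter exists and that the claimed bound is less than $1$. Then $\alpha<1$ and $\Pi^2e^{-n\alpha}<1$.

**A short list of tests.** Call $\theta$ and $\theta'$ *separated* if $\Pr[G_\theta(x,g)\ne G_{\theta'}(x,g)]>\alpha$. There cannot be $\Pi+1$ pairwise separated parameters. If there were, $n$ random points would give them $\Pi+1$ distinct output tuples with probability at least $1-\Pi^2e^{-n\alpha}>0$.

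Take a maximal pairwise separated set of bad parameters. For each member $\theta'$, choose a set $T$ with $\nu_{\theta'}(T)>\nu_{\theta^*}(T)+3\alpha$. This gives a list $\mathcal T$ of at most $\Pi$ sets. By maximality, every bad $\theta$ has $d_{TV}(\nu_\theta,\nu_{\theta'})\le\alpha$ for some member $\theta'$. Hence

$$\text{every bad }\theta\text{ has some }T\in\mathcal T\text{ with }\nu_\theta(T)>\nu_{\theta^*}(T)+2\alpha. \tag{5}$$

**Typical data.** Write $\mathbf x,\mathbf g,\mathbf a$ for $n$-tuples, and apply $G_\theta$ to tuples entry by entry. Given $\mathbf x$, call $\mathbf a$ *typical* if every $T\in\mathcal T$ has frequency within $\alpha$ of $\nu_{\theta^*}(T)$ among the pairs $(x_i,a_i)$.

As $\theta$ and $T\in\mathcal T$ vary, the sets $\{(x,g):(x,G_\theta(x,g))\in T\}$ cut at most $\Pi^2$ subsets out of any $n$ points. Let $\mathcal E$ be the event that the frequency of one of them in $(\mathbf x,\mathbf g)$ differs from its probability $\nu_\theta(T)$ by more than $\alpha$. Then

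$$\Pr[\mathcal E]\le8\Pi^2e^{-n\alpha^2/32}.$$

Outside $\mathcal E$, the tuple $G_{\theta^*}(\mathbf x,\mathbf g)$ is typical. By (5), no tuple $G_\theta(\mathbf x,\mathbf g)$ with $\theta$ bad is then typical.

**Counting.** Fix $\mathbf x$. The outputs equal $\mathbf a$ with probability $\Pr_{\mathbf g}[G_{\theta^*}(\mathbf x,\mathbf g)=\mathbf a]$, which is the value of $\bar L(\theta^*)$ at $\mathbf a$. So the probability that the outputs are typical and some bad $\theta$ has $\bar L(\theta^*)<\lambda\bar L(\theta)$ is at most

$$\begin{aligned}\lambda\sum_{\mathbf a\text{ typical}}\ \sup_{\theta\text{ bad}}\ \Pr_{\mathbf g}[G_\theta(\mathbf x,\mathbf g)=\mathbf a]
&\le\lambda\,\mathbb E_{\mathbf g}\,\#\{\text{typical }\mathbf a:\ \mathbf a=G_\theta(\mathbf x,\mathbf g)\text{ for some bad }\theta\}\\
&\le\lambda\Pi\Pr[\mathcal E\mid\mathbf x].\end{aligned} \tag{6}$$

The last step holds because the count never exceeds $\Pi$ and is zero outside $\mathcal E$. Average over $\mathbf x$ and add the probability that the outputs are not typical. The total is at most $(\lambda\Pi+1)\Pr[\mathcal E]\le16\lambda\Pi^3e^{-n\alpha^2/32}$. $\square$

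## B Proofs of the ReLU Case

*Proof of Lemma 4.3.* Put $\xi=\Sigma^{-1/2}(z-Wx)$ and $\zeta=\Sigma^{-1/2}u$. Then

$$\frac{\|\xi+\zeta\|^2}{1+1/N}\le\|\xi\|^2+N\|\zeta\|^2\le\|\xi\|^2+\frac1n.$$

The ratio of the two densities is therefore at least $(1+1/N)^{-d/2}e^{-1/(2n)}\ge e^{-1/n}$. Taking $u=0$ shows that $q_\theta$ and $q_{\theta^+}$ are within $1-e^{-1/n}\le1/n$ in TV. Applying $\phi$ cannot increase this distance. $\square$

*Proof of Lemma 4.4.* A list of $H$ linear inequalities $\ell(v)\le b$ in $v\in\mathbb R^D$ has at most $\sum_{i\le D}\binom Hi\le(H+1)^D$ truth patterns. This is the bound on the number of cells of a hyperplane arrangement [12, §6.1], applied after slightly increasing each $b$.

Fix the points $(x_i,g_i)$. Each of the $N$ numbers $z_{ij}=(Wx_i+\Sigma^{1/2}g_i)_j$ is a linear function of $(W,\Sigma^{1/2})\in\mathbb R^D$. The output tuple is determined by the inequalities $z_{ij}\le b$, where $b$ ranges over the multiples of $\tau$ within $2\kappa N+\tau$ of $\phi(W^*x_i)_j$. Their number is $H\le N(4\kappa N/\tau+3)\le5\kappa^2N^5$, so $H+1\le(\kappa N)^6$. $\square$

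*Proof of Lemma 4.5.* Stack the outputs into a vector $y\in\mathbb R^N$, and let $m$ be its number of positive entries. The set $F=\{z\in\mathbb R^N:\phi(z)=y\}$ is closed and convex, of dimension $N-m$. With $q_\theta(z)=\prod_iq_\theta(z_i\mid x_i)$, equation (2) reads $L(\theta)=\int_Fq_\theta$. Lemma 4.3 gives

$$q_{\theta^+}(z+u)\ge e^{-1}q_\theta(z)\qquad\text{whenever }\|u\|_\infty\le\sigma_\theta/N. \tag{7}$$

Let $\widehat\theta=(\widehat W,\widehat\Sigma)$ be an approximate MLE. Write $\sigma=\sigma_{\widehat\theta}$ and $\mu=(\widehat Wx_i)_{i\le n}$. Let $v$ be the point of $F$ nearest to $\mu$, and put $r=\|v-\mu\|_2$. The first three steps are deterministic.

**Doubling the covariance.** Everywhere on $F$,

$$q_{(\widehat W,2\widehat\Sigma)}\ge2^{-N/2}e^{r^2/(4\kappa\sigma^2)}\,q_{\widehat\theta}.$$

Since $\widehat\theta$ is an approximate MLE, the factor on the right is at most $2$. Hence $r^2\le4\kappa\sigma^2N$, and so $r\le\kappa N\sigma$.

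**Moving toward the truth.** Put

$$t=\min\{1,\kappa N^2\sigma\},\qquad \theta_t=\big((1-t)\widehat W+tW^*,\ t^2\Sigma^*\big)\in\Theta.$$

Then $\sigma_{\theta_t}=t$. Also $(1-t)r\le t/N$, because either $t=1$ or $r\le\kappa N\sigma=t/N$. By (7),

$$q_{\theta_t^+}\big((1-t)v+tz\big)\ge e^{-1}q_{\theta_t}\big((1-t)\mu+tz\big)=e^{-1}t^{-N}q_{\theta^*}(z).$$

The map $z\mapsto(1-t)v+tz$ sends $F$ into itself and scales its $(N-m)$-dimensional measure by $t^{N-m}$. Integrating over $z\in F$ gives

$$2L(\widehat\theta)\ge L(\theta_t^+)\ge e^{-1}t^{-m}L(\theta^*). \tag{8}$$

**Integrating over the cell.** The set $\{z:[\phi(z)]=[y]\}$ equals $F+B$, where $B$ is a half-open cube of side $\tau$ in the $m$ positive coordinates and $0\in B$. Thus $tB\subseteq B$, and every $u\in tB$ has $\|u\|_\infty\le t\tau\le\sigma/N$. If no $a_i$ equals $\perp$, then (7) and (8) give

$$\bar L(\widehat\theta^+)\ge\int_{tB}\int_Fq_{\widehat\theta^+}(z+u)\,dz\,du\ \ge\ e^{-1}(t\tau)^mL(\widehat\theta)\ \ge\ \frac{\tau^mL(\theta^*)}{2e^2}. \tag{9}$$

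The powers of $t$ cancel, so no lower bound on $\sigma$ is needed.

**The true likelihood.** By (4), some $a_i$ equals $\perp$ with probability at most $e^{-n}$. Condition on the inputs and on outputs $a_1,\dots,a_n\neq\perp$. The positive entries of $y$ then have density $L(\theta^*)/\bar L(\theta^*)$ on a cube of volume $\tau^m$. They land where this density is below $\frac\delta3\tau^{-m}$ with probability at most $\delta/3$. (If $m=0$, then simply $L(\theta^*)=\bar L(\theta^*)$.)

Outside these two events, neither of which depends on $\widehat\theta$, we have (9) and $\tau^mL(\theta^*)\ge\frac\delta3\bar L(\theta^*)$. The lemma follows because $6e^2<45$. $\square$

*Proof of Lemma 4.6.* Fix $x$. Let $z\sim q_\theta(\cdot\mid x)$ and $z^*\sim q_{\theta^*}(\cdot\mid x)$, and put $y=\phi(z)$ and $y^*=\phi(z^*)$. We write $d_{TV}$ of two random variables for the distance between their laws. In the formula

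$$d_{TV}([y],[y^*])=\sum_b\big(\Pr([y^*]=b)-\Pr([y]=b)\big)_+,$$

the grid points $b$ that are replaced by $\perp$ contribute at most $1/n$, by (4). It therefore suffices to prove

$$d_{TV}(y,y^*)\le d_{TV}([y],[y^*])+4/n \tag{10}$$

and then average over $x$.

**Case 1: $\sigma_\theta\ge N\tau$.** Here rounding can nearly be undone. Let $U$ be independent and uniform on $[0,\tau)^d$. The density of $[z]-U$ is the average of $q_\theta$ over each grid cell. By Lemma 4.3, this density and $q_\theta$ are both at most $e^{1/n}q_{\theta^+}$, so both are within $1/n$ of $q_{\theta^+}$ in TV. Since $\phi([z]-U)=\phi([y]-U)$, we get

$$d_{TV}\big(y,\phi([y]-U)\big)\le2/n.$$

The same holds for $y^*$, because $\sigma_{\theta^*}=1\ge N\tau$. Applying the random map $b\mapsto\phi(b-U)$ to $[y]$ and $[y^*]$ cannot increase their distance. The triangle inequality gives (10).

**Case 2: $\sigma_\theta<N\tau$.** Here the two rounded laws barely overlap away from $0$. Let $K$ be the set of grid points $b$ having a coordinate $j$ with $b_j>0$ and $|b_j-(Wx)_j|\le2/N$.

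We have $\mathbb E\|z-Wx\|^2\le d\kappa\sigma_\theta^2\le d/N^4$. By Markov's inequality, $\|z-Wx\|\le1/N$ with probability at least $1-1/n$, and then $[y]\in K\cup\{0\}$.

On the other hand, $[y^*]\in K$ forces $|z_j^*-(Wx)_j|\le3/N$ for some $j$. Each $z_j^*$ has variance at least $1$, hence density at most $1/2$. This event therefore has probability at most $3d/N=3/n$.

Splitting the grid into $\{0\}$, $K$ and the rest gives

$$\begin{aligned}1-d_{TV}([y],[y^*])&=\sum_b\min\{\Pr([y]=b),\Pr([y^*]=b)\}\\&\le\min\{\Pr(y=0),\Pr(y^*=0)\}+4/n\\&\le1-d_{TV}(y,y^*)+4/n,\end{aligned}$$

which is (10). $\square$
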